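# Learning Discrete Distributions with Person-Level Privacy from the Optimal Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds $m$ independent samples from a distribution on $[k]$, which is to be learned to total-variation error $\alpha$ under person-level $(\varepsilon,\delta)$-differential privacy. For $\varepsilon\le1$ and constant failure probability, the polynomial-time algorithm of Kamath, Majid, Moitra, Mouzakis, and Ullman exceeds the user bound
$$\frac{k}{\alpha^2m}+\frac{k}{\alpha\sqrt m\,\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}$$
in two ways. It has an additive $k$, and its second term carries a factor $\sqrt{\log(e+1/(\alpha\sqrt m))}$. We remove the additive $k$ in polynomial time, for every batch size and every $\delta$. For $m\ge k$ and inverse-polynomial $\delta$, we also remove the logarithm in polynomial time. We determine the information-theoretic user complexity up to constants. Finally, assuming that a testing problem known to be hard for statistical queries is computationally hard, we show that efficient *pure*-DP learners must pay the logarithm, even at constant success probability.

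## 1 Introduction

In federated learning, one person typically supplies many observations, and a privacy guarantee should cover all of them together. Larger batches make each person more informative, but also give each person more data to hide. Learning a discrete distribution, first studied in this setting by Liu et al. [LSY+20], is a basic test of how these effects balance.

Throughout, $0<\varepsilon\le1$, the failure probability is $\beta\le1/2$, and $\delta\le1/2$. We write
$$\bar k=k+\log(1/\beta),\qquad L=\log(1/(\beta\delta)).$$
Kamath, Majid, Moitra, Mouzakis, and Ullman [KMM+26] turned a robust sum-of-squares estimator into polynomial-time private learners. With logarithms made explicit [KMM+26, Section 4], their main theorem uses
$$O\left(\frac{\bar k}{\alpha^2m}+\frac{\bar k\sqrt{\log(e+1/(\alpha\sqrt m))}}{\alpha\sqrt m\,\varepsilon}+\frac{k\log(e/\alpha)+\log(1/\beta)}{\varepsilon}\right)\tag{1}$$
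users under pure differential privacy (DP), and
$$O\left(k+\frac{\bar k}{\alpha^2m}+\frac{\bar k\sqrt{\log(e+1/(\alpha\sqrt m))}}{\alpha\sqrt m\,\varepsilon}+\frac L\varepsilon\right)\tag{2}$$
users under approximate DP.

The bound (2) never falls below $k$, however large the batches are. Splitting batches lowers this term to $\widetilde O(\bar k/(\alpha\sqrt m\,\varepsilon)^{2/3})$, at the price of the robustness guarantee [KMM+26]. Other algorithms work with fewer than $k$ users [LSY+20, NME22], but multiply the privacy term by at least $\sqrt{\log(1/\delta)}$. We ask whether either the additive $k$ or the square-root logarithm in (2) is needed.

### 1.1 Results

**Theorem 1.1 (Main Result).** *Let each of $n$ users hold $m$ independent samples from $\mu\in\Delta^{k-1}$. In each case below, an $(\varepsilon,\delta)$-DP algorithm outputs $\hat\mu$ with $\|\hat\mu-\mu\|_{\rm TV}\le\alpha$ with probability at least $1-\beta$.*

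*(i) For all $k,m,\alpha$, in time $\mathrm{poly}(n,k,m)$, with*
$$n=O\left(\frac{\bar k}{\alpha^2m}+\frac{\bar k\sqrt{\log(e+1/(\alpha\sqrt m))}}{\alpha\sqrt m\,\varepsilon}+\frac L\varepsilon\right).$$

*(ii) For $m\ge k$, in time $\mathrm{poly}(n,k,m,1/\beta,1/\delta)$, with*
$$n=O\left(\frac{\bar k}{\alpha^2m}+\frac{\bar k}{\alpha\sqrt m\,\varepsilon}+\frac L\varepsilon\right).\tag{3}$$

*Privacy and running time hold on every input.*

When $\alpha\sqrt m=\Omega(1)$, part (i) already gives (3), and the improvement can be polynomial. For example, take constant $\alpha,\beta,\varepsilon$, with $m=k$ and $\delta=2^{-\sqrt k}$. Then (2) gives $k$ users, batch splitting gives about $k^{2/3}$, and the algorithms with a multiplicative $\sqrt{\log(1/\delta)}$ give at least $k^{3/4}$. Part (i) gives $O(\sqrt k)$. Once $\alpha\sqrt m$ exceeds a constant, our estimator also tolerates corruption of a constant fraction of the users (Theorem 3.1).

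The next theorem shows when (3) is optimal.

**Theorem 1.2 (User Complexity up to Constants).** *Let $k\ge2$ and $\alpha\le1/200$, and place no limit on running time. For $\beta=1/100$ and $0<\delta\le\varepsilon^2/(100m)$, the optimal number of users is*
$$\Theta\left(\frac{k}{\alpha^2m}+\frac{k}{\alpha\sqrt m\,\varepsilon}+\frac{\min\{\log(1/\delta),\,k\log(1/\alpha)\}}{\varepsilon}\right).$$
*Under pure DP, for every $\beta\le1/3$, it is given up to constants by (1) with the square-root logarithm deleted.*

**The logarithm under pure privacy.** The authors of [KMM+26] prove a statistical query (SQ) lower bound for a robust testing problem. Following Georgiev and Hopkins [GH22], they read it as evidence that efficient algorithms need the logarithm when $\beta=e^{-\Theta(k)}$. We give a reduction that works at constant $\beta$.

**Theorem 1.3 (Informal; see Section 5).** *Suppose that the testing problem of [KMM+26] is hard for polynomial-time algorithms. Then the factor $\sqrt{\log(1/(\alpha\sqrt m))}$ in (1) is necessary for polynomial-time pure-DP learners with success probability $2/3$. The same holds for $\delta\le\varepsilon e^{-k}$, and already for $m=k$.*

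Under this hypothesis, the running time in Theorem 1.1(ii) cannot be made polynomial in $\log(1/\delta)$. We leave two cases open when $\alpha\sqrt m=o(1)$: removing the logarithm efficiently for $m<k$, and for $\delta$ between inverse-polynomial and exponentially small.

### 1.2 Techniques

**Volumes with few users.** The robustness-to-privacy approach [HKMN23] compares the candidates that fit all the data with those that fit after a constant fraction is discarded. It can afford a volume ratio of $e^{O(\varepsilon n)}$. When $n\ll k$, enclosing the larger set in a ball costs too much, because discarding users can move the mean far in some directions. These directions are rare. We integrate over the direction and obtain a ratio $e^{O(\varepsilon n)}$ with no dependence on $k$.

**Paying for a deletion.** Our score measures the distance from a candidate to a weighted mean, plus a pairwise variance in the direction that witnesses this distance. Deleting a user changes the mean by a linear term and removes a quadratic term from the variance. The net increase is bounded because $g-g^2/4\le1$. The score therefore has low sensitivity on all datasets.

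**Bounded scores with many users.** For $\alpha\sqrt m\ll1$, we repeatedly halve the error with an exponential mechanism whose score is a sum of sines. This score is concave on typical data, but we have no efficient certificate of concavity. We instead run a Markov chain and privately test whether it keeps returning to its starting state. The probability of failing to return has low sensitivity on a logarithmic scale.

**Packing against an efficient learner.** Suppose corrupted data from $\mu$ look like clean data from a shift of $\mu$ in a hidden direction. An efficient learner must then output the shifted distribution. Pure privacy forces it to do so with some probability on clean data from $\mu$ as well. It cannot do this for exponentially many directions.

### 1.3 Related Work

Ghazi et al. [GKK+23] found the pure-DP user complexity up to logarithms with an inefficient algorithm. Person-level mean estimation with few users is studied in [NME22] and, for heavy tails, by Lowy [Low26]. Their rates hide powers of $\log(1/\delta)$. Corrupted batches were introduced by Qiao and Valiant [QV18].

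Our regularity condition adapts the diagonal majorizer of [KMM+26] by adding a multiple of the identity. Propose-test-release is due to Dwork and Lei [DL09], and its use with volume ratios comes from [BGS+21, AJRV23]. Private refinement in rounds appears in [BDKU20, HKM22]. The chain in Section 4 is simulated tempering with regeneration [GT95], with normalizers estimated level by level as in [GLR18]. Regeneration was used for private sampling in [SRS21].

The computational lower bounds of [GH22, CDMM26] assume very high success probability. Our statistical lower bound uses the score attack [CWZ23], a form of fingerprinting [BUV14]. A version with logarithmic losses is in [NME22].

**Paper roadmap.** Sections 3 and 4 prove the two parts of Theorem 1.1. Section 5 gives the reduction, and Appendix A proves Theorem 1.2.

## 2 Preliminaries

### 2.1 Data Model and Notation

User $i$ holds $B_i\in[k]^m$, with empirical distribution $y_i\in\Delta^{k-1}$. Datasets are *adjacent* if they differ in at most one user. Two laws are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon P'(A)+\delta$ for every event $A$, and vice versa. An algorithm is $(\varepsilon,\delta)$-DP if its output laws on adjacent inputs are $(\varepsilon,\delta)$-close.

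The letters $C,c$ denote absolute constants. By rescaling, it suffices to prove $(O(\varepsilon),O(\delta))$-DP with failure probability $O(\beta)$, for $\varepsilon,\delta,\beta$ below a small constant. We describe algorithms in real arithmetic. Errors in total variation are added to $\delta$ and $\beta$. An algorithm that aborts returns a fixed output.

### 2.2 Privacy Tools

Our algorithms make randomized estimates that are all accurate except with probability $\beta\delta$. To prove privacy on adjacent $X,X'$, it suffices to fix arbitrary accurate estimates for each run and compare the conditional output laws.

**Fact 2.1 (Propose-Test-Release [DL09]).** *Suppose an algorithm runs a test and releases an independent sample if the test passes. Suppose the test outcomes on $X,X'$ are $(O(\varepsilon),0)$-close. If the sample laws are $(O(\varepsilon),O(\delta))$-close, or if the test passes with probability $O(\delta)$, then the outputs are $(O(\varepsilon),O(\delta))$-close.*

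### 2.3 Convexity Tools

**Fact 2.2 ([Nes98]).** *If $A\succeq0$, $U\succeq0$, and $U$ has unit diagonal, then $\langle A,U\rangle\le\frac\pi2\max_{\sigma\in\{\pm1\}^k}\sigma^\top A\sigma$.*

**Fact 2.3 ([AK91, LV06]).** *Let $S:\mathbb R^d\to\mathbb R$ be convex, $J$-Lipschitz, and efficiently computable, with $S(\theta)\ge S(0)+\|\theta\|_1-J$. In time $\mathrm{poly}(d,J,1/\varepsilon,\log(1/\gamma))$, one can sample from the density proportional to $e^{-S}$ to total-variation error $\gamma$. In the same time one can estimate $\int e^{-S}$ within a factor $e^{\pm\varepsilon/4}$, with probability $1-\gamma$.*

**Fact 2.4 ([LS93] and Cheeger's inequality).** *Let $F$ be concave and $J$-Lipschitz on the Euclidean unit ball $\mathbb B\subset\mathbb R^k$, with $J\ge1$. The Metropolis ball walk with step radius $1/(10kJ)$ and target proportional to $e^F$ has spectral gap at least $1/\mathrm{poly}(k,J)$.*

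## 3 Private Estimation with Few Users

**Theorem 3.1 (Few Users).** *For $n\ge CL/\varepsilon$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that, with probability $1-\beta$, achieves*
$$\|\hat\mu-\mu\|_{\rm TV}\le\frac{C_0}{\sqrt m}\left(1+\frac{k}{\varepsilon n}\right).$$
*This holds even if an adversary replaces up to $n/20$ batches.*

*Proof of Theorem 1.1(i).* If $\alpha\sqrt m\ge2C_0$, Theorem 3.1 needs $O(k/(\alpha\sqrt m\,\varepsilon)+L/\varepsilon)$ users. Otherwise $k=O(k/(\alpha^2m))$, and (2) suffices. ∎

### 3.1 Regular Datasets

**Definition 3.2.** Points $x_1,\dots,x_n\in\mathbb R^d$ are *regular about $\phi$* if $\Sigma=\sum_i(x_i-\phi)(x_i-\phi)^\top$ satisfies
$$\operatorname{tr}\Sigma\le n,\qquad \Sigma\preceq I/4+D$$
for some diagonal $D\succeq0$ with $\operatorname{tr}D\le n$.

**Lemma 3.3 (Clean Batches Are Regular).** *There is $c_0>0$ such that, for all $n,k,m,\mu$, the points $c_0\sqrt m\,y_i$ are regular about $c_0\sqrt m\,\mu$ with probability at least $1-2e^{-n}$.*

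*Proof.* Let $e_i=\sqrt m(y_i-\mu)$ and $E=\sum_ie_ie_i^\top$. We have $\mathbb E\|e_i\|_2^2\le1$, and McDiarmid's inequality gives $\Pr[\|e_i\|_2\ge1+t]\le e^{-t^2}$. Hence $\mathbb E\exp(\|e_i\|_2^2/C)\le e$. By Markov's inequality, $\operatorname{tr}E\le2Cn$ except with probability $e^{-n}$.

Let $\mathcal K=\{v:\|v\|_\infty\le1,\ \|v\|_2^2\le n\}$. For a unit vector $a\in\mathbb R^n$, put $N(a)=\max_{v\in\mathcal K}\langle v,\sum_ia_ie_i\rangle$. The Euclidean constraint gives $\mathbb EN(a)\le\sqrt n$. By the $\ell_\infty$ constraint, changing one sample of user $i$ changes $N(a)$ by at most $2|a_i|/\sqrt m$. Thus $\Pr[N(a)>4\sqrt n]\le e^{-9n/2}$.

A union bound over a $1/2$-net of size $5^n$ gives $\sup_aN(a)\le8\sqrt n$, except with probability $e^{-n}$. Equivalently, $v^\top Ev\le64n$ on $\mathcal K$.

Suppose $U\succeq0$ has $U_{jj}\le1$ and $\operatorname{tr}U\le n$. Every vector $(\pm\sqrt{U_{jj}})_j$ lies in $\mathcal K$. After rescaling coordinates, Fact 2.2 gives $\langle E,U\rangle\le32\pi n$. By semidefinite duality, $E\preceq\lambda I+D$ for some $\lambda\ge0$ and diagonal $D\succeq0$ with $n\lambda+\operatorname{tr}D\le32\pi n$. Taking $c_0$ small finishes the proof. ∎

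**Proposition 3.4.** *Let $n\ge CL/\varepsilon$. There is an $(\varepsilon,\delta)$-DP algorithm on $n$ points of $\mathbb R^d$, running in time polynomial in $n$, $d$, and a public bound on their norms, with the following guarantee. If its input differs in at most $n/20$ points from a dataset regular about $\phi$, then with probability $1-\beta$ its output satisfies*
$$\|\theta-\phi\|_1\le C\left(1+\frac d{\varepsilon n}\right).$$

Theorem 3.1 follows by applying the proposition to the points of Lemma 3.3, rescaling, and projecting onto the simplex in $\ell_1$. We prove the proposition in the rest of this section.

### 3.2 Properties of the Score

Set $b=\lfloor n/20\rfloor$ and $s=\varepsilon b/20$. The hypothesis on $n$ ensures $b\ge10$ and $s\ge L\ge1$. For $z\in\mathbb R^d$ and $M\succeq0$, define
$$\Psi(z,M)=\max\Big\{\langle v,z\rangle-\tfrac12\operatorname{tr}U+\langle M,U\rangle\ :\ U\succeq vv^\top,\ U_{jj}\le1\text{ for all }j\Big\}.$$
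This function is jointly convex, and increasing in $M$. Let $[z]$ be $z$ clipped coordinatewise to $[-1,1]$. Then
$$H(z):=\Psi(z,0)=\langle[z],z\rangle-\tfrac12\|[z]\|_2^2$$
is the sum of the Huber losses of the coordinates.

For an integer $0\le T\le10b$, let $\mathcal P_T$ be the polytope of triples $(p,w,c)$, with $p\in\Delta^{n-1}$, $w\in[0,1]^n$, and $c_{ij}=c_{ji}$ for $i\ne j$, such that
$$0\le c_{ij}\le w_i,\qquad\sum_{j\ne i}c_{ij}\ge(n-1-T)w_i,\qquad(n-T)p_i\le w_i.$$
Informally, $T$ users may be discarded, $w_i$ indicates that user $i$ is kept, and $c_{ij}$ stands for $w_iw_j$. For a dataset $X=(x_i)$, define
$$S_{X,T}(\theta)=\min_{(p,w,c)\in\mathcal P_T}\Psi\Big(s\big(\textstyle\sum_ip_ix_i-\theta\big),\ \frac s{n^2}\sum_{i<j}c_{ij}(x_i-x_j)(x_i-x_j)^\top\Big),$$
$$f_{X,T}(\theta)=\exp\big(2sT/n-S_{X,T}(\theta)\big),\qquad V_{X,T}=\int f_{X,T}.$$

The score $S_{X,T}$ is convex, being a partial minimum of a jointly convex function. It can be evaluated by semidefinite programming. It is $s$-Lipschitz in $\ell_1$ and differs from $s\|\theta\|_1$ by a polynomially bounded amount. Thus Fact 2.3 applies.

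**Lemma 3.5 (Bounded Sensitivity).** *If $X,X'$ are adjacent and $T<10b$, then $f_{X,T}\le f_{X',T+1}$ pointwise. In particular, $f_{X,T}$ increases with $T$.*

*Proof.* Suppose the datasets agree outside index $a$, and let $(p,w,c)\in\mathcal P_T$. For $j\ne a$, put $t_j=p_ac_{aj}/\sum_lc_{al}$, or $t_j=0$ if $p_a=0$. Then $\sum_jt_j=p_a$, and
$$t_j\le\frac{c_{aj}}{(n-T)(n-1-T)}\le\frac{4c_{aj}}{n^2}.$$
Replace each $p_j$ by $p_j+t_j$, and set $p_a$, $w_a$, and all $c_{aj}$ to zero.

Since $c_{aj}\le w_j$, we have $p_j+t_j\le w_j/(n-1-T)$, and the $j$th row sum of $c$ drops by at most $w_j$. So the new triple lies in $\mathcal P_{T+1}$. Its objective does not involve user $a$.

Fix a feasible $(v,U)$ and let $g_j=\langle v,x_j-x_a\rangle$. Because $U\succeq vv^\top$, the objective increases by at most
$$s\sum_j\Big(t_jg_j-\frac{c_{aj}}{n^2}g_j^2\Big)\le s\sum_jt_j\big(g_j-g_j^2/4\big)\le sp_a\le\frac{2s}n.\qquad∎$$

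Let $Z$ have density proportional to $e^{-H}$, and put $V^*=s^{-d}\int e^{-H}$. The coordinates of $[Z]$ are independent, symmetric, and bounded by $1$.

**Lemma 3.6 (Volume).** *If $X$ is regular about $\phi$, then $V_{X,0}\ge e^{-10s}V^*$. Moreover, for every measurable $A$,*
$$\int_Af_{X,10b}\le e^{9s}V^*\sqrt{\Pr[\phi-Z/s\in A]}.$$

*Proof.* Put $M=(s/n)\Sigma$. Then $\operatorname{tr}M\le s$ and $M\preceq I/4+D$, for a diagonal $D\succeq0$ with $\operatorname{tr}D\le s$.

*Lower bound.* Take $p_i=1/n$ and $w_i=c_{ij}=1$. The matrix in the score becomes $\frac sn\sum_i(x_i-\bar x)(x_i-\bar x)^\top\preceq M$, where $\bar x$ is the empirical mean. Hence $S_{X,0}(\theta)\le\Psi(z,M)$ for $z=s(\bar x-\theta)$.

Let $v_0=[z]$. For a feasible $(v,U)$, set $\Xi=U-vv_0^\top-v_0v^\top+v_0v_0^\top$. Then $\Xi\succeq0$, $\Xi_{jj}\le4$, and $U\preceq2v_0v_0^\top+2\Xi$. Since $v_0$ is the projection of $z$ onto the cube,
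$$\langle v,z\rangle-\tfrac12\operatorname{tr}U=H(z)+\langle v-v_0,z-v_0\rangle-\tfrac12\operatorname{tr}\Xi\le H(z)-\tfrac12\operatorname{tr}\Xi.$$
The bound on $M$ gives $\langle M,U\rangle\le2v_0^\top Mv_0+\frac12\operatorname{tr}\Xi+8s$. Adding the two inequalities,
$$\Psi(z,M)\le H(z)+2[z]^\top M[z]+8s.$$
Now apply Jensen's inequality, using $\mathbb E\,[Z]^\top M[Z]\le\operatorname{tr}M\le s$.

*Upper bound.* Let $z=s(\phi-\theta)$, and test the score with $v=[z]$ and $U=vv^\top$. Since $p_i\le2/n$,
$$S_{X,10b}(\theta)\ge H(z)-\frac{2s}n\sum_i|\langle v,x_i-\phi\rangle|\ge H(z)-2\sqrt{s\,v^\top Mv}.$$

At most $4s$ coordinates have $D_{jj}>1/4$. The restriction $v_1$ of $v$ to them satisfies $v_1^\top Mv_1\le2s$. On the remaining coordinates, let $v_2$ and $M_2\preceq I/2$ be the restrictions of $v$ and $M$, and put $Q=v_2^\top M_2v_2$. Then
$$4\sqrt{s\,v^\top Mv}\le4\sqrt2\,s+4\sqrt{sQ}\le14s+Q/2.$$
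For $v=[Z]$ and an independent standard Gaussian vector $g$,
$$\mathbb Ee^{Q/2}=\mathbb Ee^{\langle M_2^{1/2}g,\,v_2\rangle}\le\mathbb Ee^{g^\top M_2g/2}=\det(I-M_2)^{-1/2}\le e^{\operatorname{tr}M_2}\le e^s.$$
Cauchy–Schwarz bounds $\int_Ae^{-S_{X,10b}}$ by $e^{7.5s}V^*\sqrt{\Pr[\phi-Z/s\in A]}$. Finally, $2s(10b)/n\le s$. ∎

### 3.3 Proof of Proposition 3.4

> **Algorithm 1 (Few Users).**
> 1. For each $T\le9b$, compute $\widetilde V_T$ within a factor $e^{\pm\varepsilon/4}$ of $V_{X,T}$.
> 2. Call $t\in\{0,\dots,b\}$ *safe* if $\widetilde V_{8b+t}\le e^{\varepsilon(2b-t)}\widetilde V_{2b-t}$. Let $\tau$ be the largest safe $t$, or $0$ if there is none.
> 3. Abort if $\tau+\mathrm{Lap}(1/\varepsilon)<b/2$.
> 4. Choose $T\in\{0,\dots,8b\}$ with probability proportional to $e^{-\varepsilon T}\widetilde V_T$. Output a sample from $f_{X,T}/V_{X,T}$.

Up to factors $e^{\pm\varepsilon/2}$, Step 4 samples from the density proportional to $g_X=\sum_{T\le8b}e^{-\varepsilon T}f_{X,T}$.

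**Privacy.** Let $X,X'$ be adjacent. If $t\ge1$ is safe for $X$, then Lemma 3.5 gives
$$\widetilde V'_{8b+t-1}\le e^{\varepsilon/2}\widetilde V_{8b+t}\le e^{\varepsilon/2+\varepsilon(2b-t)}\widetilde V_{2b-t}\le e^{\varepsilon(2b-t+1)}\widetilde V'_{2b-t+1}.$$
So $t-1$ is safe for $X'$, and $|\tau-\tau'|\le1$. If $\tau=0$, the test passes with probability at most $e^{-\varepsilon b/2}\le\delta$.

Otherwise both datasets have a safe value, so both satisfy $V_{8b}\le e^{2\varepsilon b+\varepsilon/2}V_{2b}$. The term $T=8b$ then carries at most an $e^{-3\varepsilon b}\le\delta$ fraction of the mass of $g_X$, and likewise of $g_{X'}$. Lemma 3.5 gives
$$g_X\le e^\varepsilon g_{X'}+e^{-8\varepsilon b}f_{X,8b},$$
and the same with $X,X'$ exchanged. The normalized densities are therefore $(2\varepsilon,O(\delta))$-close, and Fact 2.1 applies.

**Accuracy.** Let $X$ differ from a regular dataset $X^\star$ in at most $b$ points. By Lemma 3.5, $V_{X,b}\ge V_{X^\star,0}$ and $f_{X,9b}\le f_{X^\star,10b}$. Lemma 3.6 then gives $V_{X,9b}\le e^{19s}V_{X,b}$. Since $19s+\varepsilon/2\le\varepsilon b$, the value $t=b$ is safe, and the test passes with probability at least $1-\beta$.

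We also have $\int g_X\ge\frac12e^{-\varepsilon b}V_{X,b}\sum_{T\le8b}e^{-\varepsilon T}$. Hence Step 4 outputs a point with $\|\theta-\phi\|_1>r/s$ with probability at most
$$4e^{39s}\sqrt{\Pr[\|Z\|_1>r]}.$$
As $\mathbb Ee^{|Z_j|/2}=O(1)$, we have $\Pr[\|Z\|_1>r]\le e^{Cd-r/2}$. Taking $r=C'(d+s)$ makes the failure probability at most $e^{-s}\le\beta$. ∎

## 4 Private Estimation with Many Users

This section proves Theorem 1.1(ii). We use the following sampling lemma, proved in Section 4.3.

**Lemma 4.1.** *Let $\varepsilon$ be below a small constant and let $J\ge1$. Suppose each dataset $X$ determines an efficiently computable $J$-Lipschitz function $F_X:\mathbb B\to[0,J]$, with $|F_X-F_{X'}|\le\varepsilon$ for adjacent datasets. There is an $(O(\varepsilon),O(\delta))$-DP algorithm, running in time $\mathrm{poly}(k,J,1/\varepsilon,1/\delta)$, with the following guarantee. Whenever $F_X$ is concave, its output is within total variation $O(\delta)$ of the density proportional to $e^{F_X}$.*

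### 4.1 Square Roots of Counts

Replace each sample by a uniform symbol with probability $1/2$. Undoing this mixture and projecting onto the simplex multiplies the error by at most $4$. Since $m\ge k$, we may therefore assume $\mu_j\ge1/(2m)$ for all $j$.

For a batch $B$ with counts $N_j$, let $\xi(B)=(\sqrt{N_j})_{j\le k}$. Its mean under $\nu$ is $\Phi(\nu)=(f(\nu_j))_j$, where $f(p)=\mathbb E\sqrt{\mathrm{Bin}(m,p)}$. Put
$$\operatorname{dist}(\mu,\nu)=\sqrt m\,\|\sqrt\mu-\sqrt\nu\|_2.$$
For distributions, $\|\mu-\nu\|_{\rm TV}\le\operatorname{dist}(\mu,\nu)/\sqrt m$.

**Lemma 4.2.**

*(a) Under any $\nu$, every unit projection of $\xi-\Phi(\nu)$ is $O(1)$-subgaussian.*

*(b) For $\nu\in[0,1]^k$, we have $\frac14\operatorname{dist}(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|_2\le2\operatorname{dist}(\mu,\nu)$.*

*(c) From any $\hat\phi\in\mathbb R^k$ one can compute a distribution $\nu$ with $\operatorname{dist}(\mu,\nu)\le8\|\hat\phi-\Phi(\mu)\|_2$.*

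*Proof.* (a) The Chernoff bound gives $\Pr[|\sqrt{N_j}-\sqrt{m\nu_j}|\ge t]\le2e^{-t^2}$. Multinomial counts are negatively associated [JP83]. So if the coordinates of $v$ share a sign, the moment generating function of $\langle v,\xi\rangle$ is at most the product of the coordinatewise ones. For general $v$, split by sign and apply Cauchy–Schwarz.

(b) With $Y\sim\mathrm{Bin}(m-1,p)$, we have $f'(p)=m\,\mathbb E[\sqrt{Y+1}-\sqrt Y]$. Jensen's inequality and $\mathbb E(Y+1)^{-1}\le1/(mp)$ give
$$\frac{m}{2\sqrt{mp+1}}\le f'(p)\le\sqrt{m/p}.$$
Integrating gives the upper bound. For the lower bound, $m\mu_j\ge1/2$ implies
$$|\sqrt{m\mu_j+1}-\sqrt{m\nu_j+1}|\ge\frac{|\sqrt{m\mu_j}-\sqrt{m\nu_j}|}{2\sqrt3}.$$

(c) Clip each coordinate to the range of $f$ and invert $f$, obtaining $p\in[0,1]^k$. Apply (b), and rescale $\sqrt p$ to a unit vector (any nonnegative one if $p=0$). Rescaling at most doubles its distance to $\sqrt\mu$. ∎

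### 4.2 Halving the Error

**Lemma 4.3.** *Let $\nu$ and $\rho\le1$ be public, and let*
$$n\ge C\bar k\left(\frac1{\rho^2}+\frac1{\rho\varepsilon}\right).$$
*There is an $(\varepsilon,\delta)$-DP algorithm, running in time $\mathrm{poly}(n,k,m,1/\beta,1/\delta)$, with the following guarantee. If $\operatorname{dist}(\mu,\nu)\le\rho$, it returns $\nu^+$ with $\operatorname{dist}(\mu,\nu^+)\le\rho/2$ with probability $1-\beta$.*

*Proof.* Draw synthetic batches $B_i'\sim\nu^{\otimes m}$ and set $\zeta_i=\xi(B_i)-\xi(B_i')$. Their mean $\bar\zeta=\Phi(\mu)-\Phi(\nu)$ has norm at most $2\rho$, and their unit projections are $O(1)$-subgaussian. For a small constant $a>0$ and $u\in\mathbb B$, define
$$G(u)=\frac1{an}\sum_i\sin(a\langle u,\zeta_i\rangle)-2\rho\|u\|_2^2.$$
Let $F$ be $\varepsilon anG/2$, shifted by a public constant to be nonnegative. For fixed synthetic batches, $F$ has sensitivity $\varepsilon$. Since $\|\zeta_i\|_2\le2\sqrt m$ on every input, we may take $J=\mathrm{poly}(n,m)$. Run Lemma 4.1 with $\beta\delta$ in place of $\delta$ to obtain $u$. This is private, and we now prove accuracy.

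*Population terms.* If $B_i$ were drawn from $\nu^{\otimes m}$, then $\zeta_i$ would be symmetric and every odd function $g$ would have mean zero. The square roots of $\mu^{\otimes m}$ and $\nu^{\otimes m}$ are within Euclidean distance $\operatorname{dist}(\mu,\nu)\le\rho$. Cauchy–Schwarz therefore gives
$$|\mathbb E_\mu g(\zeta)|\le\rho\Big(\sqrt{\mathbb E_\mu g^2}+\sqrt{\mathbb E_\nu g^2}\Big).$$
For $u\in\mathbb B$ and unit $v$, using $|\sin t-t|\le|t|^3$, we get
$$\big|\mathbb E\sin(a\langle u,\zeta\rangle)\langle v,\zeta\rangle^2\big|\le C\rho,\qquad\big|\tfrac1a\mathbb E\sin(a\langle u,\zeta\rangle)-\langle u,\bar\zeta\rangle\big|\le Ca^2\rho.\tag{4}$$

*Uniform deviations.* Let $\omega(\zeta)$ be either $1$ or $\langle v,\zeta\rangle^2$, for a fixed unit $v$. Put
$$Y=\sup_{u\in\mathbb B}\Big|\sum_i\omega(\zeta_i)\sin(a\langle u,\zeta_i\rangle)-n\,\mathbb E\,\omega(\zeta)\sin(a\langle u,\zeta\rangle)\Big|.$$
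Symmetrize with random signs $\sigma_i$, and apply the contraction principle [LT91] to the maps $t\mapsto\omega(\zeta_i)\sin(t/\omega(\zeta_i))$. This gives
$$\mathbb EY\le4\,\mathbb E\Big\|\sum_i\sigma_i\omega(\zeta_i)\zeta_i\Big\|_2\le C\sqrt{nk}.$$
The $i$th Doob martingale increment of $Y$ is bounded in absolute value by the subexponential variable $\omega(\zeta_i)+\mathbb E\omega$. By Bernstein's inequality, $Y\le C\sqrt{n(k+t)}$ except with probability $e^{-t}$, for $t\le n$.

Take a union bound over a $1/4$-net of $9^k$ directions $v$. With probability $1-\beta$, we obtain $Y/n\le C\sqrt{\bar k/n}\le a^3\rho$ for $\omega=1$ and for all unit $v$. The last inequality holds once the constant in the bound on $n$ is large in terms of $a$.

*Conclusion.* Let $u^*=\bar\zeta/(4\rho)$, so $\|u^*\|_2\le1/2$. Combining the deviation bounds with (4), throughout $\mathbb B$ we have
$$\nabla^2G\preceq(Ca-4)\rho I,\qquad\big|G(u)-2\rho\|u^*\|_2^2+2\rho\|u-u^*\|_2^2\big|\le Ca^2\rho.$$
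For small $a$, the function $G$ is concave. Its values within distance $1/128$ of $u^*$ exceed those beyond distance $1/64$ by at least $c\rho$. Comparing volumes,
$$\Pr[\|u-u^*\|_2>1/64]\le128^ke^{-c\varepsilon an\rho/2}+O(\beta)=O(\beta).$$
Otherwise $\hat\phi=\Phi(\nu)+4\rho u$ is within $\rho/16$ of $\Phi(\mu)$, and Lemma 4.2(c) gives $\nu^+$. ∎

*Proof of Theorem 1.1(ii).* By part (i), we may assume $\alpha\sqrt m\le1$.

We first find $\nu$ with $\operatorname{dist}(\mu,\nu)\le1$. Let $d=\lceil C\bar k\rceil$, and let $A\in\mathbb R^{d\times k}$ have independent $N(0,d^{-2})$ entries. Standard Gaussian matrix bounds [Ver18] give, with probability $1-\beta$,
$$\|A\|_{\rm op}\le3/\sqrt d,\qquad\|Az\|_1\ge\|z\|_2/2\quad\text{for all }z.$$
Form $n_0=\lceil C(d+L)/\varepsilon\rceil$ groups of $g$ users, where $g$ is a constant. Let $\xi_i^+$ be $g^{-1/2}$ times the sum of $\xi(B)$ over group $i$.

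By Lemma 4.2(a) and the subgaussian covariance bound [Ver18], the matrix $\sum_i(\xi_i^+-\mathbb E\xi_i^+)(\xi_i^+-\mathbb E\xi_i^+)^\top$ is at most $Cn_0I$ with probability $1-\beta$. For a small constant $c$ independent of $g$, the points $cA\xi_i^+$ then have $\Sigma\preceq(n_0/d)I$. They are therefore regular about $c\sqrt g\,A\Phi(\mu)$.

Proposition 3.4 returns $\theta$ within $O(1)$ of this center in $\ell_1$. A minimizer $\hat\phi$ of $\|\theta-c\sqrt g\,A\hat\phi\|_1$ satisfies $\|\hat\phi-\Phi(\mu)\|_2=O(g^{-1/2})$. For large $g$, Lemma 4.2(c) gives the required $\nu$. This step uses $O((k+L)/\varepsilon)$ users.

Now let $j^*=\lceil\log_2(4/(\alpha\sqrt m))\rceil$. For $j=0,\dots,j^*-1$, apply Lemma 4.3 to fresh users, with $\rho=2^{-j}$ and failure probability $\beta2^{j-j^*}$. The final total-variation error is at most $\alpha/4$, and the number of users is
$$\sum_{j<j^*}C(\bar k+j^*-j)\left(4^j+\frac{2^j}\varepsilon\right)=O\left(\frac{\bar k}{\alpha^2m}+\frac{\bar k}{\alpha\sqrt m\,\varepsilon}\right).$$
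Each user takes part in only one step, so the whole algorithm is $(\varepsilon,\delta)$-DP. ∎

### 4.3 Proof of the Sampling Lemma

Integrals over $\mathbb B$ are with respect to the uniform probability measure. Put $N=\lceil J/\delta\rceil$ and $t_i=\min\{i/J,1\}$.

**The chain.** Given positive numbers $z_1,\dots,z_r$, consider the state space $\{o\}\cup([r]\times\mathbb B)$. Let $W$ be the measure with mass $1$ at $o$ and density $e^{t_iF(u)}/z_i$ on level $i$.

With probability $1/3$ each, the chain proposes a ball-walk step as in Fact 2.4, a move up one level, or a move down one level. It accepts by the Metropolis rule and rejects proposals outside the state space. The state $o$ acts as level $0$ with density $1$: entering it forgets $u$, and a proposal to leave it draws a uniform $u$.

The kernel $P$ is reversible with respect to $W$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(W)$, $\mathcal E(f,g)=\langle f,(I-P)g\rangle$ for the Dirichlet form, and $\mathcal E(f)=\mathcal E(f,f)$. The weight of an edge in $\mathcal E$ is a data-independent factor times the smaller of the densities at its ends.

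Before each step, stop the chain with probability $\lambda/(1+\lambda)$. Let $h(x)$ be the probability that the stopped chain from $x$ visits $o$, so $h(o)=1$. Away from $o$ we have $(1+\lambda)h=Ph$, and therefore
$$\lambda\langle h,g\rangle+\mathcal E(h,g)=0\qquad\text{whenever }g(o)=0.\tag{5}$$

Let $q$ be the law of the final state when the chain starts at $o$. By reversibility, $dq/dW$ at $x$ is the probability that the stopped chain from $x$ ends at $o$. This probability is $h(x)q(o)$. Thus
$$q=hW/M,\qquad\text{where }M=\langle h,1\rangle=1/q(o)\ge1.$$
Define $\mathcal D=\langle h,1-h\rangle$. Taking $g=1-h$ in (5) shows that $\mathcal D=\mathcal E(h)/\lambda$.

**Lemma 4.4.** *Suppose the densities of two such chains agree within factors $e^{\pm\eta}$, where $\eta\le1$. Then*
$$M'\le e^\eta M,\qquad\mathcal D'\le e^{C\eta}\mathcal D,\qquad\langle h,1-h'\rangle\le e^{C\eta}\mathcal D.$$

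*Proof.* The edge weights also agree within $e^{\pm\eta}$. By (5), $h$ minimizes $\langle f,f\rangle+\mathcal E(f)/\lambda$ subject to $f(o)=1$, and the minimum equals $M$. This gives the first bound.

Put $g=h'-h$. Applying (5) to both chains gives
$$\lambda\langle g,g\rangle'+\mathcal E'(g)=\lambda\big(\langle h,g\rangle-\langle h,g\rangle'\big)+\mathcal E(h,g)-\mathcal E'(h,g)\le2\eta\Big(\lambda\langle h,|g|\rangle+\sqrt{\mathcal E(h)\mathcal E(g)}\Big).$$
By (5) again, $\lambda\langle h,|g|\rangle=-\mathcal E(h,|g|)\le\sqrt{\mathcal E(h)\mathcal E(g)}$. Hence $\sqrt{\mathcal E(g)}\le4\eta e^\eta\sqrt{\mathcal E(h)}$, and so $\mathcal E(h')\le e^{C\eta}\mathcal E(h)$. The other two bounds follow from $\mathcal D'=\mathcal E'(h')/\lambda$ and $\langle h,1-h'\rangle=\mathcal E(h,h')/\lambda$. ∎

**Estimates.** Let $\kappa=\varepsilon\delta^3/(14N)$. The inverse-polynomial parameter $\lambda$ is fixed below. For the chain with $r$ levels, define
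$$\Lambda_r=\min\{1,\max\{\kappa M,\mathcal D\}\},\qquad A_r=\int e^{t_rF(u)}h(r,u)\,du=z_r\,\frac{q(\text{level }r)}{q(o)}.$$
The number $p=\mathcal D/M$ is the probability that a stopped chain started from $q$ never visits $o$. Moreover,
$$\Lambda_r=\frac{\max\{\kappa,p\}}{\max\{\kappa,p,q(o)\}}.$$
We estimate $p$, $q(o)$, and $q(\text{level }r)$ by simulation, to additive error $c\varepsilon\kappa^2$. This gives $\widetilde\Lambda_r$ within a factor $e^{\pm\varepsilon}$ of $\Lambda_r$. When $\Lambda_r<1$, we have $q(o)>\kappa$, and we also obtain $\widetilde A_r$ with $|\widetilde A_r-A_r|\le\varepsilon z_r$.

Polynomially many simulations make all the estimates accurate except with probability $\delta$. Truncating every walk at a polynomial length changes the output law by at most $\delta$.

> **Algorithm 2 (Sampling).**
> 1. Set $z_1=1$. For $r=1,\dots,N$, abort if $\widetilde\Lambda_r>\varepsilon\delta$, and otherwise set $z_{r+1}=\max\{z_r,\widetilde A_r\}$.
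> 2. Abort if $\log\max_r\widetilde\Lambda_r+\mathrm{Lap}(1)>\log(\varepsilon\delta^2)$.
> 3. Draw a fresh state from $q$ for the chain with $N$ levels. Output its point of $\mathbb B$, or $0$ if the state is $o$.

**Privacy.** Fix accurate runs on adjacent datasets. We claim that $z_i'/z_i\in[e^{-6\varepsilon},e^{6\varepsilon}]$ as long as neither run has aborted.

Suppose this holds for $i\le r$. Lemma 4.4 with $\eta=7\varepsilon$ shows that $\widetilde\Lambda_r$ and $\widetilde\Lambda_r'$ agree within $e^{\pm C\varepsilon}$. If neither run aborts at stage $r$, it also gives
$$\langle h,1-h'\rangle\le2\mathcal D\le4\varepsilon\delta\le\varepsilon.\tag{6}$$
Since $h'\ge h-h(1-h')$, we get $A_r'\ge e^{-\varepsilon}(A_r-\varepsilon z_r)$. Therefore $\widetilde A_r'\ge e^{-\varepsilon}\widetilde A_r-4\varepsilon z_r$.

If $z_{r+1}=\widetilde A_r$, this yields $z'_{r+1}\ge(1-5\varepsilon)z_{r+1}\ge e^{-6\varepsilon}z_{r+1}$. If $z_{r+1}=z_r$, then $z'_{r+1}\ge z_r'\ge e^{-6\varepsilon}z_{r+1}$. By symmetry, the claim follows.

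If one run aborts in Step 1, the other has some $\widetilde\Lambda_r\ge\varepsilon\delta/2$, and so it passes Step 2 with probability at most $\delta$. Otherwise the outcomes of Step 2 are $(O(\varepsilon),0)$-close. For Step 3, we have $q'=h'W'/M'\ge e^{-14\varepsilon}h'q$. By (6), every event $E$ satisfies
$$q(E)\le e^{14\varepsilon}q'(E)+\int(1-h')\,dq\le e^{14\varepsilon}q'(E)+4\varepsilon\delta.$$
Fact 2.1 completes the privacy proof.

**Accuracy.** Suppose $F$ is concave. Let $Z_i=\int e^{t_iF}$ and $\pi_i=e^{t_iF}/Z_i$. Then $Z_0=1$ and $Z_i\le Z_{i+1}\le eZ_i$. We show inductively that each level has mass $Z_i/z_i\in[1/2,6]$. Assume this for $i\le r$, so that $W$ has total mass at most $7N$.

Let $g(o)=0$, write $g_i=g(i,\cdot)$ and $g_0=0$, and put $m_i=\mathbb E_{\pi_i}g_i$. Fact 2.4 gives $\operatorname{Var}_{\pi_i}g_i\le\mathrm{poly}(k,J)\,\mathcal E(g)$. The densities on consecutive levels agree within a constant factor, so the edges between them give $\mathbb E_{\pi_i}(g_i-g_{i-1})^2\le C\mathcal E(g)$.

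Since $\pi_i\le e\pi_{i-1}$, the triangle inequality in $L^2(\pi_i)$ yields $(m_i-m_{i-1})^2\le\mathrm{poly}(k,J)\,\mathcal E(g)$. Summing over levels,
$$\langle1,g\rangle^2\le\Gamma\,\mathcal E(g)\qquad\text{for a public }\Gamma=\mathrm{poly}(k,J,N).$$
Set $\lambda=\kappa/\Gamma$. For $g=1-h$ we have $\mathcal E(g)=\lambda\mathcal D\le\lambda\langle1,g\rangle$, and hence $\langle1,1-h\rangle\le\kappa$.

It follows that $\mathcal D\le\kappa$ and $\widetilde\Lambda_r\le\varepsilon\delta^3$, so stage $r$ does not abort. Also $|\widetilde A_r-Z_r|\le2\varepsilon z_r$, so $z_{r+1}\in[Z_r/2,2Z_r]$. This completes the induction.

Step 2 now passes with probability at least $1-\delta$. The law $q$ is within $O(\kappa)$ of the normalization of $W$. The state $o$ and the levels below $J$ carry an $O(\delta)$ fraction of its mass. On every other level, the density is proportional to $e^F$. This proves Lemma 4.1. ∎

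## 5 Computational Lower Bound for Pure Privacy

### 5.1 Testing Problem

Let $k=2K$ and $\Delta>0$. For $r\in\mathbb R^K$ with $\Delta\|r\|_\infty\le1$, define
$$\mu^{(r)}(2u-1)=\frac{1+\Delta r_u}k,\qquad\mu^{(r)}(2u)=\frac{1-\Delta r_u}k.$$
Given $n$ independent batches from a law $Q$ on $[k]^m$, a tester must distinguish, with probability $2/3$,
$$H_0:\ Q\text{ is uniform},\qquad H_1:\ \|Q-(\mu^{(2\sigma)})^{\otimes m}\|_{\rm TV}\le\eta\ \text{ for some }\sigma\in\{\pm1\}^K.\tag{7}$$

By [KMM+26, Section 5], for each integer $t\ge1$ there is $c_t>0$ with the following property. Let $k$ be large, $\eta\le1/4$, $m\ge\log(1/\eta)$, and $\Delta=c_t\eta\sqrt{\log(1/\eta)/m}$. Then an SQ algorithm for (7) needs a query of tolerance below $2k^{-(t+1)/8}$, or $e^{\Omega(\sqrt k)}$ queries.

### 5.2 From Private Estimation to Testing

**Theorem 5.1.** *Let $k\ge200$ be even, $\Delta\le1/32$, and $0\le\delta\le\varepsilon/100$. Suppose an $(\varepsilon,\delta)$-DP learner achieves total-variation error $\Delta/8$ with probability $2/3$ on clean data, using*
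$$n\le\frac{\min\{k,\log(\varepsilon/\delta)\}}{640\,\varepsilon\eta}$$
*users. Then (7) can be solved from $n$ batches with one call to the learner and polynomial additional time.*

*Proof.* The tester first swaps the two labels of each pair with probability $1/2$, using the same swaps in all batches. This preserves $H_0$ and makes $\sigma$ uniform under $H_1$. It then draws $r$ uniformly from $\{-16,\dots,16\}^K$, and replaces each sample with probability $1/2$ by a fresh draw from $\mu^{(2r)}$. It runs the learner and declares $H_0$ exactly when
$$\|\hat\mu-\mu^{(r)}\|_{\rm TV}\le\Delta/8.$$
Under $H_0$ the learner receives clean data from $\mu^{(r)}$, so the tester succeeds with probability $2/3$.

Under $H_1$, each batch has law within $\eta$ of a clean batch from $\mu^{(r+\sigma)}$. Suppose first that the learner receives such clean data. Its output law then depends only on $r'=r+\sigma$.

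Fix $r'$ and $\hat\mu$. Any two values of $\sigma$ that lead the tester to declare $H_0$ have Hamming distance at most $K/4$, because
$$\|\mu^{(r'-\sigma)}-\mu^{(r'-\sigma')}\|_{\rm TV}=\frac\Delta K\,d_H(\sigma,\sigma').$$
By Hoeffding's inequality, there are at most $2^Ke^{-K/8}$ such values. Each pair $(r,\sigma)$ has probability $33^{-K}2^{-K}$, and $r'$ takes at most $35^K$ values. So on clean data the tester declares $H_0$ with probability at most $(35/33)^Ke^{-K/8}\le e^{-k/32}$.

For each $(r,\sigma)$, couple the actual and clean datasets. By Markov's inequality, they differ in at most $10\eta n$ batches with probability $0.9$. Group privacy bounds the probability of declaring $H_0$ on the actual data by
$$0.1+e^{10\varepsilon\eta n}\big(e^{-k/32}+\delta/\varepsilon\big)\le0.1+e^{-k/64}+(\delta/\varepsilon)^{63/64}<1/3.\qquad∎$$

Take $\Delta$ as in Section 5.1 and $\alpha=\Delta/8$. As $\eta\to0$, the pure-DP threshold in Theorem 5.1 is
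$$\Theta_t\left(\frac{k\sqrt{\log(1/(\alpha\sqrt m))}}{\alpha\sqrt m\,\varepsilon}\right),$$
which matches the second term of (1).

For a concrete separation, let $m=k$, $\eta=1/k$, and $\varepsilon=k^{-2}$. Assume that for some fixed $t$, no polynomial-time algorithm solves (7) from $k^4$ batches. The SQ bound is evidence for this hypothesis but does not prove it. Under the hypothesis, no polynomial-time pure-DP learner succeeds with $k^4/640$ users. In contrast, $O(k^4/\sqrt{\log k})$ users suffice for an inefficient pure-DP learner by Theorem 1.2, and for a polynomial-time learner with $\delta=k^{-100}$ by Theorem 1.1(ii).

**AI Disclosure.** This paper was written by an AI system.

## A Proof of Theorem 1.2

### A.1 Upper Bounds

If $\alpha\sqrt m\ge1/10$, the logarithm in (1) and in Theorem 1.1(i) is bounded, and these results suffice. Otherwise, use either one at accuracy $1/(10\sqrt m)$, and refine the estimate with the following pure-DP step.

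Suppose $\sqrt m\,\|\mu-\nu\|_{\rm TV}\le\rho\le1/10$. For $A\subseteq[k]$ and a batch $B=(U_1,\dots,U_m)$, put
$$\psi_A(B)=\operatorname{Im}\prod_{t=1}^m\Big(1+\mathrm i\,\frac{\mathbf 1[U_t\in A]-\nu(A)}{\sqrt m}\Big).$$
Then $|\psi_A|\le2$. With $\tau=\sqrt m(\mu(A)-\nu(A))$, its mean is $\operatorname{Im}(1+\mathrm i\tau/m)^m$, which is within $|\tau|^3\le\rho/100$ of $\tau$. Consider the score
$$\nu'\mapsto\max_A\Big|\frac1n\sum_i\psi_A(B_i)-\sqrt m\,(\nu'(A)-\nu(A))\Big|.$$
It has sensitivity $4/n$. If $n\ge C\bar k/\rho^2$, Hoeffding's inequality and a union bound over $A$ place it within $\rho/50$ of $\sqrt m\,\|\nu'-\mu\|_{\rm TV}$ for all $\nu'$, with probability $1-\beta$.

The distributions within $\rho/\sqrt m$ of $\nu$ have a $\rho/(10\sqrt m)$-net of size at most $21^k$. The exponential mechanism on this net halves $\rho$, provided also $n\ge C\bar k/(\rho\varepsilon)$. Summing over rounds as in Section 4.2 costs $O(\bar k/(\alpha^2m)+\bar k/(\alpha\sqrt m\,\varepsilon))$ users.

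This proves the pure-DP upper bound, and (3) for every $m$. For approximate DP we use the better of the two.

### A.2 Lower Bounds

The pure-DP lower bound is proved in [KMM+26, Appendix B], and the term $k/(\alpha^2m)$ is classical [Can20]. We prove the other two terms for approximate DP.

**Second term.** Let $K=\lfloor k/2\rfloor$ and $a=100\alpha\le1/2$. For $\vartheta\in[-a,a]^K$, give the symbols $2u-1$ and $2u$ probabilities $(1\pm\vartheta_u)/(2K)$. Let $\hat\vartheta_u$ be $K(\hat\mu_{2u-1}-\hat\mu_{2u})$ clipped to $[-a,a]$. The learner's guarantee implies
$$\mathbb E\|\hat\vartheta-\vartheta\|_1\le2K(\alpha+\beta a)=Ka/25.$$

Draw the coordinates $\vartheta_u$ independently with density $p(t)=(a-|t|)/a^2$. For $|t|\le0.9a$ we have $|p'|/p\le10/a$, and the integral of $|p'|$ over the remaining range is $0.2/a$. Integration by parts gives
$$\sum_u\mathbb E\,\partial_u\mathbb E[\hat\vartheta_u\mid\vartheta]=K-\sum_u\mathbb E\Big[(\hat\vartheta_u-\vartheta_u)\frac{p'(\vartheta_u)}{p(\vartheta_u)}\Big]\ge K-0.4K-0.4K=\frac K5.$$

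For fixed $\vartheta$, let $s_i$ be the gradient of the log-likelihood of batch $i$. It has mean zero, covariance at most $(2m/K)I$, and $\|s_i\|_1\le2m$. Differentiating the likelihood shows that
$$\sum_u\partial_u\mathbb E[\hat\vartheta_u\mid\vartheta]=\sum_i\mathbb EY_i,\qquad Y_i=\langle\hat\vartheta,s_i\rangle.$$
Let $Y_i'$ be the same inner product when the learner receives an independent copy in place of batch $i$. Then $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le a\sqrt{2m}$. Both variables are bounded by $2am$ in absolute value.

Integrating the privacy inequality over their upper and lower tails gives
$$\mathbb EY_i\le(e^\varepsilon-e^{-\varepsilon})\,\mathbb E|Y_i'|+4am\delta=O(\varepsilon a\sqrt m).$$
Hence $n=\Omega(k/(\alpha\sqrt m\,\varepsilon))$.

**Third term.** A volume argument in the first $k-1$ coordinates gives $P\ge(10\alpha)^{-(k-1)}$ distributions at pairwise $\ell_1$ distance at least $5\alpha$. Their total-variation balls of radius $\alpha$ are disjoint. On a fixed dataset, the learner's output lands in one particular ball with probability at most $1/P$.

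Any two datasets differ in at most $n$ users, so group privacy gives $0.99\le e^{\varepsilon n}(1/P+\delta/\varepsilon)$. Since $\varepsilon/\delta\ge10/\sqrt\delta$, we conclude that
$$n=\Omega\left(\frac{\min\{\log(1/\delta),\,k\log(1/\alpha)\}}\varepsilon\right).\qquad∎$$
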